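# The Minimax Regret of Bandits with Random Walk Feedback on Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit problem with random walk feedback of Wang, Yang and Wang, an agent picks a node, watches a random walk run from it to an absorbing node, and earns the length of the walk. We study the case where the walk is the simple random walk on an unknown unweighted undirected graph. For $K$ nodes, expected hitting times at most $H$, and $T$ epochs, we determine the minimax regret up to logarithmic factors. It grows first like $T$, then like $T^{1/2}$, then like $T^{1/6}$, and finally levels off at $\min\{KH,K^{3/2}H^{1/2}\}$. In particular, trajectories allow regret $O(K^3\log^2(KT))$ on every graph, whereas rewards alone force worst-case regret $\Omega(K^{7/2})$ within $K$ epochs.

## 1 Introduction

The difficulty of a Multi-Armed Bandit (MAB) problem depends on what one pull reveals about the other arms. Motivated by influence maximization, Wang, Yang and Wang (2020) introduced a model in which a pull can reveal a great deal. The arms are the nodes of an unknown graph, and a pull starts a random walk. The agent sees the whole trajectory and is paid its length.

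They asked how much the trajectories help, and proved that the worst-case regret is still $\Omega(\sqrt T)$. Their hard instances perturb a transition probability or a mean edge length by about $T^{-1/2}$. No such perturbation is available in the most basic model of a social network, where two people are either linked or not. We therefore ask:

> What is the minimax regret when the feedback is a simple random walk on an unknown unweighted graph?

Let $R(K,H,T)$ be the minimax regret over $T$ epochs, for graphs with $K$ transient nodes and expected hitting times at most $H$. Every graph qualifies when $H=K^3$. Put

$$N=\min\{K,\,K^{3/2}H^{-1/2}\},\qquad W=H\min\{T,N\},$$
$$F(K,H,T)=\min\{W,\ (KH)^{1/2}W^{1/3}T^{1/6}\}.$$

**Theorem 1.** There is an absolute constant $C$ such that, for all $K\ge C$, $C\le H\le K^3$ and $T\ge1$,
$$\frac{F(K,H,T)}{(\log K)^{C}}\le R(K,H,T)\le F(K,H,T)\,(\log KT)^{C}.$$

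The rate has four regimes.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le KH^{-1/3}$ | $HT$ |
| $KH^{-1/3}\le T\le N$ | $H^{5/6}K^{1/2}\,T^{1/2}$ |
| $N\le T\le HN^4/K^3$ | $H^{5/6}K^{1/2}N^{1/3}\,T^{1/6}$ |
| $T\ge HN^4/K^3$ | $HN$ |

The best earlier bound we know for this class is $\widetilde O(H\sqrt{KT})$, from UCB on hitting time samples. Theorem 1 improves it by a factor $H^{1/6}$ in the second regime, and in the exponent of $T$ afterwards.

Our contributions are the following.

1. We prove the lower bound in all four regimes with one family of graphs (Section 3). We also show that, on unweighted graphs, discarding the trajectories costs a polynomial factor.
2. We show that under any policy, the total expected length that the walks have left when they meet an unexplored node is $\widetilde O(HN)$ (Section 4.1).
3. We give two algorithms that together match the lower bound (Sections 4.2 and 4.3).

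### 1.1 Related Works

Side observations have been studied through feedback graphs (Mannor and Shamir, 2011; Esposito et al., 2022), observed influence sets (Carpentier and Valko, 2016) and mediator feedback (Eldowa et al., 2024). The unknown parameters in those models are continuous. Here one discrete object determines both the rewards and the observations.

Random landmarks come from work on connectivity testing (Broder et al., 1994; Barnes and Feige, 1996), and we use the main theorem of the latter paper. Lollipop graphs maximize hitting times (Brightwell and Winkler, 1990). Ben-Hamou, Oliveira and Peres (2017) estimate the number of edges of a graph from trajectories. Their bounds contain a term $t_{\rm rel}^{5/6}\sqrt K$, where $t_{\rm rel}$ is the relaxation time. Their exponent $5/6$ has the same origin as ours: $s$ nodes can hold a walk for about $s^3$ steps. Haris et al. (2025) estimate a given hitting time by local algorithms. These works do not consider regret.

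We also borrow two devices from reinforcement learning. One is the division into known and unknown states (Kearns and Singh, 2002). The other is the use of slowly growing stages to control errors across layers (Zhang, Zhou and Ji, 2020, after Jin et al., 2018).

## 2 Problem Setting

The environment is an unknown connected simple undirected graph on $[K]\cup\{*\}$. In epoch $t=1,\dots,T$ the agent picks $J_t\in[K]$ and observes a simple random walk $X_0=J_t,X_1,\dots$ until it reaches $*$. The reward is the number of steps.

Let $\mu(v)$ be the expected reward from $v$, with $\mu(*)=0$. Write $\mu^*=\max_v\mu(v)$ and $\Delta(v)=\mu^*-\mu(v)$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_t\Delta(J_t)$.

**Assumption 1.** $\mu^*\le H$.

This replaces the condition $\|M\|_\infty\le\rho$ on the transition matrix in Wang et al., which implies it with $H=1/(1-\rho)$. The quantity $R(K,H,T)$ is the infimum, over policies that know $K,H,T$, of the largest regret on a graph satisfying Assumption 1.

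For $S\subseteq[K]$, let $\tau_S=\min\{i\ge0:X_i\in S\cup\{*\}\}$. Let $\mathcal L$ be the Laplacian with the row and column of $*$ deleted. Put $g=\mathcal L^{-1}$, $g(*,\cdot)=0$ and $r(u)=g(u,u)$. For $f\in\mathbb R^K$, extended by $f(*)=0$, let
$$\mathcal E(f)=f^\top\mathcal Lf=\sum_{\text{edges }uv}(f(u)-f(v))^2.$$

We use the following standard facts (Lyons and Peres, 2016).

- The expected number of visits to $u$ from $v$ is $g(v,u)\deg(u)$. Hence $\mathcal L\mu=\deg$.
- The function $g(u,\cdot)$ is the voltage of the unit current from $u$ to $*$. It lies in $[0,r(u)]$ and changes by at most $1$ along an edge.
- The number $r(u)$ is the effective resistance between $u$ and $*$. Effective resistance is a metric bounded by graph distance, and its sum over all edges is $K$ (Foster's theorem).

In particular, $\mu^*\le K^3$.

## 3 Information Theoretical Properties

### 3.1 Comparison with Standard MAB

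An agent that keeps only the reward of each walk faces a standard MAB problem. The next bound should be compared with the $O(K^3\log^2(KT))$ bound that Theorem 4 obtains from trajectories.

**Theorem 2.** For large $K$, every policy that observes only rewards has regret $\Omega(K^3\sqrt{\min\{T,K\}})$ on some graph.

*Proof.* Let $n$ be the largest even integer at most $K/4$. For $n/2\le d<n$, form a component from a $d$-regular graph on $n$ nodes (the body), a neck adjacent to the whole body, and a path of length $n$ from the neck to $*$. The body nodes are the best nodes of the component. They share a reward law $P_d$, with mean $n^2(d+3)+d+1$.

Let $\nu$ be the normalized left Perron vector of the component's transition matrix, with eigenvalue $1-1/m$. From $\nu$, the reward is geometric with mean $m$, and $v$ is visited $m\nu(v)$ times in expectation. The function that equals $1$ on the body and neck and is linear on the path has Rayleigh quotient at most $2/n^3$. Hence $m\ge n^3/2$.

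From any start, the expected time outside the body is at most $\sum_{u\notin\text{body}}r(u)\deg(u)=2n^2$. So $\nu(\text{body})\ge1-4/n$. It follows that $P_d$ is within total variation $4/n$ of a geometric law with mean $m=(1+O(1/n))n^2d$.

Let $c$ be a small constant. Since regret is nondecreasing in $T$, we may assume $T\le cn$. Take $d=n/2$ and $d'=d+\lceil cn/\sqrt T\rceil$. Geometric laws with comparable means $m,m'\ge2$ have KL divergence $O((m/m'-1)^2)$. The squared Hellinger distance between $P_d$ and $P_{d'}$ is therefore $O(1/n+c^2/T)=O(c/T)$.

Consider two graphs made of two such components, with degrees $(d,d')$ and $(d',d)$. Attach unused nodes to $*$ as leaves. Until a walk enters a body, its law is the same in both graphs. So the whole interaction can be simulated from $T$ rewards of each body, and its two laws are within total variation $1/2$.

In each epoch, the two probabilities of missing the better component thus sum to at least $1/2$. One of the graphs has regret at least $Tn^2(d'-d)/4\ge cn^3\sqrt T/4$. ∎

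### 3.2 Lower Bound with Trajectories

**Theorem 3.** The lower bound of Theorem 1 holds.

Our instances hide random edges at the far end of a ladder, which a walk from a good node crosses with probability about $q$. Decreasing $q$ spreads the learning over more epochs. It also reduces the reward that a good node loses through the ladder to about $qH$. A lollipop with about $(qH)^{1/3}$ nodes then suffices to keep that node competitive, so more competitors fit into the graph. This produces the exponent $1/6$.

Fix integers $n\ge A\ge8$, $L\ge1$ and $d\ge\ell\ge2$. Put
$$q=2^{-L},\quad \epsilon=\tfrac1{20}\sqrt{A/n},\quad j=\lceil8\epsilon^{-2}\log(8A)\rceil,\quad b=\max\{4LAj,\lceil d/\ell\rceil\}.$$
Every path below has its own interior nodes.

**Reservoirs.** A reservoir has a body of $\lceil b\ell/d\rceil$ disjoint $d$-cliques, and two more nodes, the inlet and the outlet, each adjacent to the whole body. The outlet is joined to $*$ by $b$ paths of length $\ell$. Take $L+1$ reservoirs, with inlets $x_0,\dots,x_L$. Let $h$ be the expected hitting time of $*$ from the inlet of an isolated reservoir, and put $s=\lceil\max\{82\ell,(6qh)^{1/3}\}\rceil$.

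**Gadgets.** There are $A$ gadgets, which share the reservoirs. Each has its own nodes $y_0,\dots,y_L$ and the following parts.

- A path of length $\ell$ joins $y_i$ to $y_{i+1}$ for each $i<L$.
- A path of length $\ell$ joins $y_0$ to $x_0$. For $0<i<L$, a path of length $2\ell$ joins $y_i$ to $x_i$. There are $j$ paths of length $\ell$ from $y_L$ to $x_L$.
- A *lollipop* hangs from $y_0$. It is a path of length $s$ ending at a node of an $s$-clique.
- There are $j$ *probes*, which are paths of length $\ell-1$ hanging from $y_L$. A probe is *grounded* if its tip is also adjacent to $*$.

Unused nodes are leaves attached to $*$. The agent is told everything except which probes are grounded. Let $z_k$ be the number of grounded probes in gadget $k$. Let $\phi(v)$ be the probability that the walk from $v$ is absorbed through a probe.

**Lemma 1.** For every choice of grounded probes:

(a) $h\ge d\ell^2$, and both $h$ and $\mu^*$ are $O(d\ell^2)$.

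(b) $\phi(v)\le2q+\Delta(v)/h$ for all $v$.

(c) If $z_{k'}-z_k\ge\epsilon j/2$ for all $k'\ne k$, then $\Delta(v)\ge\epsilon qh/30$ for all $v$ outside the $k$-th lollipop.

The lemma is proved in Appendix A.

*Proof of Theorem 3.* Fix a policy, and let $R$ be its largest regret on these graphs. We first show that
$$qT\le n\quad\Longrightarrow\quad R\ge\epsilon qhT/60.\tag{1}$$
We may assume $R\le qhT$.

**Step 1: bound the information collected.** Under $\mathbb P_0$, ground each probe independently with probability $1/2$. Under $\mathbb P_k$, change this probability to $1/2-\epsilon$ in gadget $k$. Reveal the status of a probe to the agent when its tip is first visited. The status has no influence before then. Let $M_k$ be the number of statuses revealed in gadget $k$.

Under $\mathbb P_0$, a first visit to a tip is followed by immediate absorption with conditional probability $1/4$. By Lemma 1(b),
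$$\mathbb E_0\sum_kM_k\le4\,\mathbb E_0\sum_t\phi(J_t)\le4(2qT+R/h)\le12n.$$

By the chain rule, the laws of the history under $\mathbb P_0$ and $\mathbb P_k$ have KL divergence $-\frac12\log(1-4\epsilon^2)\,\mathbb E_0M_k\le4\epsilon^2\mathbb E_0M_k$. The average over $k$ is at most $48\epsilon^2n/A<1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

**Step 2: deduce the regret.** Draw $k$ uniformly, and then draw the graph from $\mathbb P_k$. By Step 1, $J_t$ lies in the $k$-th lollipop with probability at most $1/A+1/4\le3/8$. By Hoeffding's inequality, the hypothesis of Lemma 1(c) fails with probability at most $Ae^{-\epsilon^2j/8}\le1/8$. Thus $\Delta(J_t)\ge\epsilon qh/30$ with probability at least $1/2$, which proves (1).

**Step 3: choose the parameters.** For a large constant $C_1$, let $K_1=K/(C_1\log^3K)$ and $H_1=\min\{H/C_1,K_1^3\}$. Both are at least $1$ if $C$ is large. Let $N_1\ge1$ be the corresponding value of $N$.

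Since $F$ is a minimum of monomials, it suffices to prove $R=\Omega(F(K_1,H_1,T))$. This target is constant for $T\ge H_1N_1$, so assume $T\le\lceil H_1N_1\rceil$.

Let $n_1=\min\{T,N_1\}$, and let $L$ be the least positive integer with $2^{-L}T\le n_1$. Then $qT\ge n_1/2$. Set
$$\ell=2\lceil K_1/N_1\rceil,\qquad d=2\lceil\min\{H_1,K_1\}\rceil,$$
$$n=8\lceil n_1\rceil,\qquad A=8\lceil\min\{n_1,K_1(qH_1)^{-1/3}\}\rceil.$$
Every number rounded here is at least $1$. We have $d\ge\ell$ and $d\ell^2=\Theta(H_1)$, so $\mu^*\le H$ for large $C_1$.

The construction uses $O(L^2n\ell\log A+Ld+As)$ nodes. Here $L$ and $\log A$ are $O(\log K)$, while $n\ell$, $d$ and $As$ are $O(K_1)$. So it uses at most $K$ nodes for large $C_1$. Finally, (1) gives
$$R=\Omega\big(H_1\sqrt{An_1}\big)=\Omega(F(K_1,H_1,T)).\qquad∎$$

## 4 Algorithms for Unweighted Graphs

Put $\lambda=\lceil20\log(2KT)\rceil$ and $w(x)=\min\{Kx,K^{3/2}x^{1/2}\}$, so that $w(H)=HN$. We write *whp* for "with probability $1-O((KT)^{-4})$". The regrets and estimation errors below are $O(K^3)$ per epoch, so failure events contribute $O(1)$ to their expected sums.

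Consider an adapted sequence $\xi_k\ge0$ with conditional means $m_k$. Call it *$b$-tame* if the conditional $p$-th moment of $\xi_k$ is at most $p!\,b^{p-1}m_k$ for all integers $p\ge2$.

**Lemma 2.** If $(\xi_k)$ is $b$-tame and $0<\eta\le1$, then with probability at least $1-2e^{-\lambda}$, for all $n$,
$$\Big|\sum_{k\le n}(\xi_k-m_k)\Big|\le\eta\sum_{k\le n}m_k+\frac{2b\lambda}\eta.$$
The moment condition holds for variables in $[0,b]$. It also holds for a sum $\sum_{i<\tau_S}f(X_i)$ with $f\ge0$, from any initial law, if the sum has mean at most $b$ from every node.

When applying this lemma, we condition on the history up to a stopping time within each epoch. Terms from epochs that are not selected by that time are set to zero. Lemmas 2, 3 and 6 are proved in Appendix B.

### 4.1 Mapped Nodes and Confidence Bounds

A node becomes *mapped* once, for some $k\ge1$, its first $\lambda k$ observed departures have gone to at most $k$ distinct nodes. An unmapped node $u$ has therefore been visited fewer than $\lambda\deg(u)$ times. Let $B_t$ be the set of unmapped nodes at the start of epoch $t$.

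**Lemma 3.** Whp, every node has been seen to step to each of its neighbors by the time it is mapped.

On this event the agent can compute $a_t(v)=\mathbb E_v\tau_{B_t}$ exactly. Only the rest of the walk has to be estimated, and the next lemma bounds the total size of that part.

**Lemma 4.** Under any policy, let $U_t\in B_t\cup\{*\}$ be the position of the $t$-th walk at a stopping time. Then whp $\sum_t\mu(U_t)\le34\lambda\,w(\mu^*)$.

*Proof.* Fix $u$. Let $\xi_t$ be the number of visits to $u$ from the stopping time on, divided by $\deg(u)$. This sequence is $r(u)$-tame with means $g(U_t,u)$. If $u\in B_t$, then $\sum_{s<t}\xi_s<\lambda$. By Lemma 2 with $\eta=1/2$, whp
$$\sum_{s<t}g(U_s,u)\le8\lambda(1+r(u))\qquad\text{for all }t\text{ and }u\in B_t.\tag{2}$$

Let $\nu(u)=|\{t:U_t=u\}|$ for $u\in[K]$, and put $Q=\nu^\top g\nu$. By Cauchy–Schwarz, $\nu^\top f\le\sqrt{Q\,\mathcal E(f)}$ for every $f$.

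We have $\mathcal E(\mathbf 1)=\deg(*)\le K$. Along an edge $uv$, the difference $|r(u)-r(v)|$ is at most the effective resistance between $u$ and $v$, which is at most $1$. Foster's theorem therefore gives $\mathcal E(r)\le K$. By (2) and the symmetry of $g$,
$$Q=\sum_{t:U_t\ne*}\Big(r(U_t)+2\sum_{s<t}g(U_s,U_t)\Big)\le17\lambda\,\nu^\top(\mathbf 1+r)\le34\lambda\sqrt{QK}.$$
Hence $\nu^\top\mu\le34\lambda\sqrt{K\mathcal E(\mu)}$.

Finally, $\mathcal E(\mu)\le\mu^*\sum_{u\in[K]}\deg(u)$. The last sum is at most $K^2$. It also equals $\mathbf 1^\top\mathcal L\mu=\sum_{u\sim*}\mu(u)\le K\mu^*$. Thus
$$\sqrt{K\mathcal E(\mu)}\le w(\mu^*),\tag{3}$$
which completes the proof. ∎

We now build confidence bounds on a fixed set $S\subseteq[K]$. They use a parameter $\eta\in(0,1/2]$ and a bound $H\in[\mu^*,2K^3]$.

Let $Z_t$ be the first node of the $t$-th walk in $S\cup\{*\}$. Let $U_t$ be its first node in $B_t\cup\{*\}$ from that moment on, and let $\Lambda_t$ be the number of steps that remain after $U_t$. If $v\in S$ and $Z_s=v$ in exactly $n$ epochs $s<t$, define
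$$\bar\mu_t(v)=\min\Big\{H,\ \frac1n\sum_{s<t:\,Z_s=v}\Big(a_s(v)+\frac{\Lambda_s}{1-\eta}\Big)+\frac{4H\lambda}{n\eta}\Big\}.\tag{4}$$
Put $\bar\mu_t(v)=H$ if $n=0$, and $\bar\mu_t(*)=0$.

**Lemma 5.** Under any policy, whp $\bar\mu_t\ge\mu$ on $S$ for all $t$. Moreover,
$$\mathbb E\sum_t|\bar\mu_t(Z_t)-\mu(Z_t)|=O\Big(\lambda^2\eta\min\{T\mu^*,w(\mu^*)\}+\frac{\lambda^2|S|H}\eta\Big).$$

*Proof.* Given the history up to $Z_t$, the variable $\Lambda_t$ is $H$-tame with mean $m_t=\mu(Z_t)-a_t(Z_t)$. By Lemmas 2 and 3, whp, whenever $n\ge1$,
$$0\le\bar\mu_t(v)-\mu(v)\le\frac1n\Big(4\eta\sum_{s:\,Z_s=v}m_s+\frac{8H\lambda}\eta\Big).$$
Sum over the epochs with $Z_t=v$, using $\sum_{n\le T}1/n\le\lambda$, and then over $v$. The terms with $n=0$ add at most $|S|H$. To conclude, note that $\mathbb E\sum_tm_t=\mathbb E\sum_t\mu(U_t)$. This is at most $T\mu^*$, and it is $O(\lambda w(\mu^*))$ by Lemma 4. ∎

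### 4.2 UCB Algorithm for Long Horizons

When $H\gg K$, even playing each node once can cost more than the target regret. Our first algorithm finds a small set that separates the good nodes from the unmapped ones, and estimates $\mu$ only on that set.

**Algorithm 1** (input: $K,T$).

1. *Warm up.* Play uniformly random nodes. After $n$ epochs put $B=B_{n+1}$, $a=a_{n+1}$, $h=\max_va(v)$ and $\theta_n=K(24\lambda K/n)^2$. Stop once $B=\emptyset$ or $h\ge4\theta_n$.
2. If $B=\emptyset$, play a maximizer of $a$ from then on.
3. Otherwise let $V^+=\{v:a(v)\ge3h/4\}$. Let $S\subseteq[K]$ be a smallest set meeting every path from $V^+$ to $B$ that avoids $*$.
4. Start the estimator (4) afresh, with this $S$, $\eta=1/2$ and $H=2h$. In each remaining epoch, play a node $v\in V^+$ maximizing $\mathbb E_v[\tau_S+\bar\mu_t(X_{\tau_S})]$.

Finding $S$ and evaluating these expectations requires only the neighbor lists of the nodes mapped in the warm-up.

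**Theorem 4.** On every graph, Algorithm 1 has $\mathrm{Reg}(T)=O(\lambda^2w(\mu^*))$. In particular, its regret is $O(K^3\log^2(KT))$.

*Proof.* Let $\omega=g\mathbf 1$. Since $\mathcal L\mathbf 1\le\mathbf 1$ and $g\ge0$, we have $\omega\ge1$. Summing $g(u,\cdot)$ along a simple path from $u$ to $*$ gives
$$\omega(u)\ge\sum_{i\ge0}(r(u)-i)_+\ge r(u)^2/2.$$
Hence $1+r\le3\sqrt\omega$.

A warm-up walk visits $u$ on average $\deg(u)\omega(u)/K$ times. The argument for (2) shows that whp, for all $n$, each $u\in B_{n+1}$ satisfies
$$n\omega(u)/K\le8\lambda(1+r(u))\le24\lambda\sqrt{\omega(u)}.$$
Therefore $B\ne\emptyset$ forces $n\le24\lambda K$. Also $\mu\le K\omega\le\theta_n$ on $B$, and so $a\le\mu\le a+\theta_n$ everywhere.

If the warm-up continues after epoch $n$, then $n\le24\lambda K$ and $\mu^*<5\theta_n$. Its regret is thus $O(\lambda w(\mu^*))$. Condition on a warm-up in which these conclusions and that of Lemma 3 hold. If $B=\emptyset$, there is no further regret.

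Otherwise $h\le\mu^*\le5h/4$, and $V^+$ contains every optimal node. Moreover, $\mu\ge3h/4$ on $V^+$ and $\mu\le h/4$ on $B$. By Menger's theorem there are $|S|$ node-disjoint paths from $V^+$ to $B$. They have at most $K$ edges in total, and $\mu$ drops by at least $h/2$ along each. By Cauchy–Schwarz and (3),
$$|S|h/2\le\sqrt{K\mathcal E(\mu)}\le w(\mu^*).$$

Since $\mu(v)=\mathbb E_v[\tau_S+\mu(X_{\tau_S})]$, the choice of $J_t$ gives $\Delta(J_t)\le\mathbb E_{J_t}(\bar\mu_t-\mu)(X_{\tau_S})$ whenever $\bar\mu_t\ge\mu$ on $S$. Lemma 5 finishes the proof. ∎

### 4.3 Landmark Algorithm for Intermediate Horizons

It remains to treat the case $F<W$. Put $\sigma_0=(KH/T)^{1/4}$ and $\sigma_1=(W/T)^{1/3}$. Then $F=\sigma_1\sqrt{KHT}$, and $F<W$ says that $\sigma_0<\sigma_1$. Since $\sigma_1^3\le\min\{\sigma_0^4,H\}$, we have $1<\sigma_0<\sigma_1\le K$.

Let $i_0=\lfloor\log_2\sigma_0\rfloor$ and $i_1=\lfloor\log_2\sigma_1\rfloor$. Order the nodes uniformly at random. For $i_0\le i\le i_1$, let $S_i$ consist of the first $\lceil K2^{-i}\rceil$ nodes.

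**Lemma 6.** For an absolute constant $C_0$, whp $\mathbb E_v\tau_{S_i}\le\beta_i:=C_0\lambda^38^i$ for all $v$ and $i$.

The agent plays only in $S_{i_0}$ and compares each layer with the next, sparser one. Let $Z_{t,i}$ be the first node of the $t$-th walk in $S_i\cup\{*\}$, so that $Z_{t,i_0}=J_t$. Let $D_{t,i}$ be the number of steps from $Z_{t,i}$ to $Z_{t,i+1}$.

For each guess $m\in[0,H]$ of $\mu^*$ and each $v\in S_i$, the agent keeps an estimate $\underline\Delta_i(v;m)$ of $\Delta(v)$. A superscript $t$ denotes its value at the start of epoch $t$.

**Algorithm 2** (input: $K,H,T$).

1. Put $\eta_i=\min\{1/(100\lambda),\,4^{-i}\sqrt{KH/T}\}$ and $\underline\Delta_i(*;m)=m$ for all $i$.
2. In the last layer use $\underline\Delta^t_{i_1}(v;m)=(m-\bar\mu_t(v))_+$, where $\bar\mu_t$ is (4) with $S=S_{i_1}$ and $\eta=\eta_{i_1}$.
3. For $i<i_1$ and $v\in S_i$, start from $\underline\Delta_i(v;m)=0$. Divide the epochs with $Z_{t,i}=v$ into consecutive stages, of lengths $n_1=\lambda$ and $n_{k+1}=n_k+\lfloor n_k/\lambda\rfloor$. When a stage of length $n$ ends, set
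$$\underline\Delta_i(v;m)\leftarrow\Big(\frac1n\sum_{t\in\text{stage}}\Big[\frac{\underline\Delta^t_{i+1}(Z_{t,i+1};m)}{1+\eta_i}-\frac{D_{t,i}}{1-\eta_i}\Big]-\frac{6H\lambda}{n\eta_i}\Big)_+.\tag{5}$$
4. In epoch $t$, play a node $v\in S_{i_0}$ with the largest index
$$\max\{m\in[0,H]:\underline\Delta^t_{i_0}(v;m)\le\beta_{i_0}\}.$$

By induction, each estimate lies in $[0,m]$ and is continuous and nondecreasing in $m$. So the index is well defined.

**Theorem 5.** If $F<W$, then under Assumption 1, Algorithm 2 has $\mathrm{Reg}(T)=O(\lambda^4F)$.

#### 4.3.1 Analysis of Algorithm 2

Fix an ordering for which Lemma 6 holds. We only need the estimates at the correct guess $m=\mu^*$. Put
$$e_{t,i}=\Delta(Z_{t,i})-\underline\Delta^t_i(Z_{t,i};\mu^*).$$

**Lemma 7.** Whp, $\underline\Delta^t_i(v;\mu^*)\le\Delta(v)$ for all $t$, $i$ and $v\in S_i$. Moreover, whp for all $i<i_1$,
$$\sum_te_{t,i}\le\Big(1+\frac1\lambda\Big)\sum_te_{t,i+1}+12\eta_i\sum_t\big(\Delta(Z_{t,i})+\beta_{i+1}\big)+O\Big(\frac{\lambda^3|S_i|H}{\eta_i}\Big).$$

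*Proof.* Given $Z_{t,i}=v$, the variables $D_{t,i}$ and $\Delta(Z_{t,i+1})$ are $H$-tame. Their means are $\bar D\le\beta_{i+1}$ and $\Delta(v)+\bar D$.

Let $Y$ be the expression inside the positive part in (5), with $\Delta(Z_{t,i+1})$ in place of its estimate. Applying Lemma 2 to both sequences shows that whp, for every completed stage,
$$0\le\Delta(v)-Y\le6\eta_i(\Delta(v)+\beta_{i+1})+\frac{12H\lambda}{n\eta_i}.$$

The first claim holds in layer $i_1$ by Lemma 5. The left inequality extends it to the other layers by downward induction. In particular, all $e_{t,i}$ are nonnegative.

By the right inequality, the updated estimate satisfies
$$n\big(\Delta(v)-\underline\Delta_i(v;\mu^*)\big)\le\sum_{t\in\text{stage}}\Big[e_{t,i+1}+6\eta_i\big(\Delta(Z_{t,i})+\beta_{i+1}\big)\Big]+\frac{12H\lambda}{\eta_i}.$$
This estimate is used in the next stage, which has at most $(1+1/\lambda)n$ epochs. The first stage contributes at most $\lambda H$. Since $n_{k+1}\ge(1+1/(2\lambda))n_k$, each node has $O(\lambda^2)$ stages. Summing over stages and nodes proves the second claim. ∎

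*Proof of Theorem 5.* By Lemma 6, $\mu^*\le\beta_{i_0}+\max_{S_{i_0}}\mu$. So whp the best node of $S_{i_0}$ always has index at least $\mu^*$, and hence so does $J_t$. Monotonicity in $m$ gives $\underline\Delta^t_{i_0}(J_t;\mu^*)\le\beta_{i_0}$, that is,
$$\Delta(J_t)\le\beta_{i_0}+e_{t,i_0}.$$

Iterate Lemma 7 over the at most $\lambda$ layers, which loses a factor of at most $(1+1/\lambda)^\lambda<3$. Take expectations and use
$$\mathbb E\sum_t\Delta(Z_{t,i})\le\mathrm{Reg}(T)+T\beta_i.$$
On the right, $\mathrm{Reg}(T)$ has total coefficient at most $36\sum_i\eta_i<1/2$, so it can be moved to the left. Bound the last layer by Lemma 5, using $\min\{T\mu^*,w(\mu^*)\}\le W\le8T8^{i_1}$. We obtain
$$\mathrm{Reg}(T)=O\Big(\lambda^3\Big[T8^{i_0}+\sum_{i=i_0}^{i_1}\Big(\eta_iT8^i+\frac{KH}{2^i\eta_i}\Big)\Big]\Big).$$

The first term in brackets is at most $\sigma_0\sqrt{KHT}$. Since $4^i\ge\frac14\sqrt{KH/T}$, the $i$-th summand is $O(\lambda2^i\sqrt{KHT})$. The total is $O(\lambda^4\sigma_1\sqrt{KHT})=O(\lambda^4F)$. ∎

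*Proof of Theorem 1.* The lower bound is Theorem 3. The upper bound is trivial if $F=HT$. It follows from Theorem 4 if $F=HN$, and from Theorem 5 otherwise. ∎

## 5 Conclusion

We determined, up to logarithmic factors, the minimax regret of bandits with random walk feedback on unweighted undirected graphs. On this class the trajectories help by a polynomial factor, and the $\sqrt T$ law lasts for at most $K$ epochs. We have not determined the logarithmic factors. Lemmas 4 and 6 both rely on the graph being undirected, and the rate for unweighted directed graphs remains open.

## References

- G. Barnes and U. Feige (1996). Short random walks on graphs. *SIAM J. Discrete Math.* 9.
- A. Ben-Hamou, R. Oliveira and Y. Peres (2017). Estimating graph parameters with random walks. arXiv:1709.00869.
- G. Brightwell and P. Winkler (1990). Maximum hitting time for random walks on graphs. *Random Structures & Algorithms* 1.
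- A. Broder, A. Karlin, P. Raghavan and E. Upfal (1994). Trading space for time in undirected s-t connectivity. *SIAM J. Comput.* 23.
- A. Carpentier and M. Valko (2016). Revealing graph bandits for maximizing local influence. *AISTATS*.
- K. Eldowa, N. Cesa-Bianchi, A. Metelli and M. Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi (2022). Learning on the edge: online learning with stochastic feedback graphs. arXiv:2210.04229.
- T. Haris, F. Spaeh, S. Dragazis and C. Tsourakakis (2025). Estimating hitting times locally at scale. arXiv:2511.04343.
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- M. Kearns and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- R. Lyons and Y. Peres (2016). *Probability on Trees and Networks*. Cambridge University Press.
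- S. Mannor and O. Shamir (2011). From bandits to experts: on the value of side-observations. *NeurIPS*.
- T. Wang, L. F. Yang and Z. Wang (2020). Towards fundamental limits of multi-armed bandits with random walk feedback. arXiv:2011.01445.
- Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## A Proof Details for Section 3

We prove Lemma 1.

**Step 1: an isolated reservoir.** The body has $n_0\in[b\ell,2b\ell]$ nodes, and the reservoir has at most $3b\ell d$ edges. The resistance from the inlet to $*$ is $\rho=2/n_0+\ell/b\le2\ell/b$. A unit current from the inlet puts voltage at least $\ell/b$ on every body node. Summing voltage times degree gives $d\ell^2\le h\le12d\ell^2$.

The distance to $*$ is a birth-and-death chain whose farthest state is the inlet. So the expected hitting times $\mu_0$ in the isolated reservoir satisfy $\mu_0\le h$.

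**Step 2: reduction to junctions.** Call the inlets and the nodes $y_i$ *junctions*. For real $\alpha$, let $\psi=\mu+\alpha\phi$. This is the expected reward when absorption through a probe pays a bonus $\alpha$. At a junction $v$,
$$\sum_{v'\sim v}(\psi(v)-\psi(v')-1)=0.\tag{6}$$
Group the terms by the part of the graph containing $v'$.

- A path of length $p$ ending at $v''$ contributes $(\psi(v)-\psi(v''))/p-p$, by gambler's ruin. A grounded probe is such a path, with $p=\ell$ and end value $\alpha$.
- A lollipop or ungrounded probe with $e$ edges contributes $-2e$, by the formula for expected return times.
- A reservoir contributes $(\psi(v)-h)/\rho$. Indeed, inside it $\psi=\mu_0+(\psi(v)-h)\pi$, where $\pi$ is the probability of reaching the inlet before $*$. The function $\mu_0$ satisfies (6) within the reservoir, and $\sum_{v'}(1-\pi(v'))=1/\rho$.

So on junctions, $\psi$ is the expected payoff of the following *junction walk*. Each path has conductance $1/p$, and each inlet has an exit of conductance $1/\rho$. Exiting at an inlet pays $h$, and exiting through a probe pays $\alpha$. Each visit to $v$ pays the sum of the numbers $p$ and $2e$ at $v$, divided by the total conductance at $v$. In particular, $\phi$ is the probability that the junction walk exits through a probe.

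**Step 3: estimates for the junction walk.** From an inlet, the walk exits with probability at least $1-\gamma$, where $\gamma=1/(2L)$, because $\rho Aj/\ell\le\gamma$. From any $y_i$, it moves to an inlet with probability at least $1/5$. So it makes at most $20$ visits in expectation. A visit pays at most $\ell^2+\ell s^2$ at $y_0$, and at most $4\ell^2$ elsewhere.

Taking $\alpha=h$ gives $h\le\psi\le h+40\ell s^2$ on junctions. On a path or probe, $\psi$ exceeds the largest value at its points of attachment by at most $\ell^2$. In a reservoir, it is at most the value at the inlet. Hence
$$\mu+h\phi\le h+41\ell s^2\qquad\text{outside the lollipops}.\tag{7}$$

Next consider the function equal to $(2-\gamma)^i$ at each $y_i$, to $\gamma(2-\gamma)^i$ at $x_i$, and to $0$ after exit. It is superharmonic at the inlets $x_i$ with $i<L$, and harmonic at $y_0$. It is superharmonic at $y_i$ for $0<i<L$ because
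$$\frac25\Big(2-\gamma+\frac1{2-\gamma}\Big)+\frac\gamma5\le1.$$
So the walk from $y_0$ reaches some $y_L$ with probability at most $(2-\gamma)^{-L}\le2q$. Thus $\phi(y_0)\le2q$ and $\mu(y_0)\ge h-2qh$.

**Step 4: parts (a) and (b).** The largest value of $\mu$ in a lollipop is $\mu(y_0)+s^3+s-1$. Since $s^3=O(\ell^3+h)$ and $\ell\le d$, this and (7) give (a).

The choice of $s$ ensures $s^3\ge41\ell s^2+3qh$, so $\mu^*\ge h+41\ell s^2+qh$. By (7),
$$\Delta\ge qh+h\phi\qquad\text{outside the lollipops}.\tag{8}$$
Inside a lollipop, $\phi=\phi(y_0)\le2q$. This proves (b).

**Step 5: part (c).** Let $y_i$ and $y_i'$ be the junctions of gadgets $k$ and $k'$, and put $\delta_i=\mu(y_i)-\mu(y_i')$. Subtract their equations (6), with $\alpha=0$. The inlet values cancel, leaving
$$\delta_1=2\delta_0,\qquad \delta_{i-1}+\delta_{i+1}=\tfrac52\delta_i\quad(0<i<L).$$
Hence $\delta_i=2^i\delta_0$. At level $L$, the same subtraction gives
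$$\big(\tfrac12+j+z_k\big)\delta_L=(z_{k'}-z_k)\big(\mu(y_L')+\ell(\ell-2)\big).$$

From $y_L'$, the junction walk moves to $x_L$ and then exits with probability at least $\frac13\cdot\frac12$. So $\mu(y_L')\ge h/6$. It follows that $\delta_L\ge\epsilon h/30$ and $\delta_0\ge\epsilon qh/30$. Every node of lollipop $k'$ is worse than its counterpart in lollipop $k$ by $\delta_0$. Together with (8), this proves (c). ∎

## B Proof Details for Section 4

*Proof of Lemma 2.* Put $\theta=\eta/(2b)$. The conditional mean of $e^{\pm\theta\xi_k}$ is at most
$$1\pm\theta m_k+\theta m_k\sum_{p\ge2}(\theta b)^{p-1}\le\exp(\pm\theta m_k+\eta\theta m_k).$$
Apply Ville's inequality to the two resulting supermartingales.

The moment condition is clear for variables in $[0,b]$. For $\xi=\sum_{i<\tau_S}f(X_i)$ it is Kac's moment inequality. Namely,
$$\xi^p\le p!\sum_{i_1\le\dots\le i_p<\tau_S}f(X_{i_1})\cdots f(X_{i_p}),$$
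and by the Markov property, summing out each of $i_p,\dots,i_2$ in turn costs a factor of at most $b$ in expectation. ∎

*Proof of Lemma 3.* If $u$ is mapped with an incomplete list, then for some $1\le k<\deg(u)$ its first $\lambda k$ departures show at most $k$ neighbors. When $i\le k$ neighbors have been seen, the next departure shows a new one with probability at least $1-i/(k+1)$. By comparison with collecting $k+1$ coupons, the event has probability at most
$$(k+1)\Big(1-\frac1{k+1}\Big)^{\lambda k}\le Ke^{-\lambda/2}.$$
Sum over $u$ and $k$. ∎

*Proof of Lemma 6.* Barnes and Feige (1996) prove that on any connected simple graph with at least $M$ nodes, the simple random walk from any start visits $M$ distinct nodes in expected time $O(M^3)$.

Apply this to the unstopped walk, with $M=\min\{\lambda2^i,K+1\}$. For large $C_0$, with probability at least $1/2$ the walk visits $M$ nodes within $\lfloor\beta_i/4\rfloor$ steps.

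A fixed set of $M$ nodes either contains $*$, or misses $S_i$ with probability at most $(1-2^{-i})^{\lambda2^i}\le e^{-\lambda}$. Apply Markov's inequality over the random ordering. Except on orderings of total probability $4e^{-\lambda}$, the walk from $v$ has probability at most $1/4$ of visiting $M$ nodes in that time while avoiding $S_i\cup\{*\}$.

Take a union bound over $v$ and $i$. Whp, from every start, $\tau_{S_i}\le\beta_i/4$ with probability at least $1/4$. The Markov property then gives $\mathbb E_v\tau_{S_i}\le\beta_i$. ∎
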